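# An $\widetilde{\mathcal O}(n^{\omega}+n^{(3\omega+4)/5}\delta^{-2/5})$ Hybrid Proximal Extragradient interior point method for smooth monotone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present a deterministic interior point method for solvable monotone mixed complementarity problems in $n$ variables whose Jacobian has a known Lipschitz constant $L$. Let $d$ be the initial distance to the solution set and $Q=Ld^2/\delta$. For any $m\ge1$, the method reaches residual $\delta$ and complementarity gap $\varepsilon$ with $\mathcal O(J)$ Jacobians, where $J=1+(Q/m)^{2/5}$. It also uses $\widetilde{\mathcal O}(J)$ matrix inversions, $\widetilde{\mathcal O}(mJ)$ evaluations of the operator and $\widetilde{\mathcal O}(mJn^2)$ other operations on real numbers. The gap $\varepsilon$ enters only through logarithms. If an inversion costs $\mathcal O(n^\omega)$, then the arithmetic complexity, apart from evaluating the operator and its Jacobian, is $\widetilde{\mathcal O}(n^\omega+n^{(3\omega+4)/5}Q^{2/5})$.

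**keywords.** hybrid proximal extragradient, interior point methods, anchoring, monotone complementarity problem, arithmetic complexity.

**AMS subject classification.** 90C33, 90C51, 90C60, 47H05, 65K15.

## Introduction

An iteration count describes the cost of an algorithm only in part, because successive iterations may share most of their work. In linear programming this has been exploited since Karmarkar [11]. Cohen, Lee and Song [5] showed that a whole run of an interior point method can cost about as much as one matrix multiplication, for the exponents known at that time. The recent paper [19] removed this restriction on the exponent.

This work concerns the corresponding question for non-linear problems. Let $F$ be monotone on $\mathbb R^N\times\mathbb R^M_+$, with an $L$-Lipschitz Jacobian, and let $n=N+M$. We look for $x$, $y$ and $s$ such that

$$y,s>0,\qquad \|F(x,y)-(0,s)\|\le\delta,\qquad \langle y,s\rangle\le\varepsilon. \tag{1}$$

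We assume that the complementarity problem has a solution, at distance $d$ from the initial point, and write $Q=Ld^2/\delta$.

The Newton proximal extragradient method of Monteiro and Svaiter [14] has ergodic rate $\mathcal O(1/k^{3/2})$; see also [1]. It calls a black box for linearized variational inequalities. Sicre and Svaiter [17] replaced the black box by interior point steps, each with one Jacobian and one linear system. Their Theorem 7.4 reaches (1) in

$$\mathcal O\big(Q+M^{1/6}L^{2/3}d^2\varepsilon^{-2/3}\big)+\widetilde{\mathcal O}(\sqrt M)$$

iterations. Their Theorem 7.5 replaces $Q$ by $M^{1/6}Q^{2/3}$ for a weaker, ergodic criterion.

The oracle complexity has since been settled by anchoring. After the bound $\widetilde{\mathcal O}(Q^{1/2})$ of [4], the exponent $2/5$ was obtained in [10, 23, 25]. It is optimal for deterministic second-order methods in high dimension [10]. Each iteration of these methods solves a linearized variational inequality with a new matrix. Even if we charge this subproblem as a single dense linear system, their bounds give $n^\omega(1+Q^{2/5})$ operations.

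Keeping a Jacobian for several steps was analyzed in [6, 24] for minimization and in [3] for unconstrained saddle point problems. It was analyzed in [21] for constrained variational inequalities, in a model which counts oracle calls. Without constraints, an old Jacobian also means an old factorization. With inequality constraints this is no longer so, since each step is a new linear complementarity problem and the interior point matrix changes with the iterate.

The present work improves these results in two ways (Theorem 6.2 and Corollary 6.3).

First, for any $m\ge1$, we reach (1) with $\mathcal O(1+(Q/m)^{2/5})$ Jacobians and, up to logarithms, as many inversions. No power of $M$ or of $1/\varepsilon$ occurs in these counts.

Second, each of the $\widetilde{\mathcal O}(m)$ linear complementarity problems which share a Jacobian costs only $\widetilde{\mathcal O}(n^2)$ operations on average. This is the main contribution. It gives the arithmetic complexity

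$$\widetilde{\mathcal O}\big(n^\omega+n^{(3\omega+4)/5}Q^{2/5}\big).$$

For $Q\ge n^{\omega-2}$ this is smaller than $n^\omega Q^{2/5}$ by the factor $n^{2(\omega-2)/5}$, up to logarithms. For $Q\le n^{\omega-2}$ the whole problem costs as much as polylogarithmically many inversions.

Several ingredients come from earlier work.

- The outer loop is a variant of the anchored methods in [10, 25]. The summable prediction errors and the doubling of the radius follow [25].
- The middle loop is Tseng's method [20], viewed as a Hybrid Proximal Extragradient (HPE) method [18] and analyzed as in [13].
- The plan of taking a long interior point step with one inverse and $\widetilde{\mathcal O}(n^2)$ further operations, through an $\ell_1$ bound on the scaled solution, is due to [19], for linear programming.
- Our realization of that plan applies the hyperbolic entropy [9] to a Douglas–Rachford residual [12]. It uses logarithmic coordinates as in [16], and non-uniform increments in the spirit of [8].

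What we add is a linear solver whose cost is bounded by the size of its own output, and a proof that these sizes are small on average along the HPE iterations.

All bounds refer to exact real arithmetic, and the constants are not optimized. We do not claim that the arithmetic bound is optimal. It is polynomial in $1/\delta$, so cutting plane methods are preferable when $Q$ is a large power of $n$.

Section 1 states the problem. Section 2 analyzes the outer loop. Section 3 presents the linear solver, and Section 4 amortizes its cost. Section 5 solves the proximal subproblems. The method and its complexity are given in Section 6.

## 1 The smooth monotone complementarity problem

Let $n=N+M$ with $M\ge1$, let $C=\mathbb R^N\times\mathbb R^M_+$, and let $\Pi$ be the projection onto $C$. We write $z=(x,y)$, with the same indices and accents on the three letters. Norms are Euclidean or spectral unless indicated. Products, quotients, inequalities and elementary functions of vectors are componentwise, and $\mathbf 1$ is the vector of ones. For a matrix $B$, not necessarily symmetric, $B\succeq\rho$ means $\langle Bz,z\rangle\ge\rho\|z\|^2$ for all $z$.

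A *pair* is a point $(z,s)\in C\times\mathbb R^M_+$. It is *interior* if $y,s>0$. Its *gap* is $\langle y,s\rangle$, and its *residual* for a map $G:C\to\mathbb R^n$ is $G(z)-(0,s)$. The complementarity problem $\mathrm{CP}(G)$ asks for a pair with zero residual and zero gap. It has a unique solution if $G$ is continuous and strongly monotone [7, Theorem 2.3.3].

We make the following assumptions.

a.1) $F$ is monotone on $C$.

a.2) $F$ is differentiable and $DF$ is $L$-Lipschitz continuous on $C$, with $L>0$ known.

a.3) $\mathrm{CP}(F)$ has a solution.

As in [17], the initial point has the form $(\tilde x,0)$. After a translation in $x$ it is the origin, so $d$ is the least norm of $z$ among the solutions $(z,s)$. By a.1) and the continuity of $DF$, we have $DF(z)\succeq0$ on $C$.

An *operation* is an arithmetic operation, comparison, square root, exponential or logarithm on real numbers. An *inversion* is the inversion of a nonsingular $n\times n$ matrix. Inversions and evaluations of $F$ and $DF$ are counted separately from operations. All constants in $\mathcal O(\cdot)$ are absolute, except for the dependence on $\omega$ in Corollary 6.3.

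**Lemma 1.1.** *Let $G$ be $\kappa$-strongly monotone on $C$, with $\kappa\ge0$. If the pairs $(z,s)$ and $(z',s')$ have residuals $v$ and $v'$, then*

$$\kappa\|z-z'\|^2+\langle y,s'\rangle+\langle y',s\rangle\le\langle v-v',z-z'\rangle+\langle y,s\rangle+\langle y',s'\rangle. \tag{2}$$

*Proof.* Expand the last term of $\langle v-v',z-z'\rangle=\langle G(z)-G(z'),z-z'\rangle-\langle s-s',y-y'\rangle$. □

**Definition 1.2.** *For $\kappa,\chi>0$, a $(\kappa,\chi)$-solution of $\mathrm{CP}(G)$ is an interior pair with $\|G(z)-(0,s)\|\le\kappa\chi$ and $\langle y,s\rangle\le\kappa\chi^2$.*

Suppose that $G$ is $\kappa$-strongly monotone and $(z^*,s^*)$ solves $\mathrm{CP}(G)$. For a $(\kappa,\chi)$-solution, (2) gives $t^2\le t+1$ with $t=\|z-z^*\|/\chi$. Hence

$$\|z-z^*\|\le2\chi. \tag{3}$$

## 2 An anchored proximal point method

In this section we reduce (1) to a sequence of strongly monotone problems. We also predict the solution of each of them.

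Fix $D>0$ and $m\ge1$. For $k=0,1,\dots$ define

$$\theta_k=\frac{5}{2(k+250)},\quad r_k=25\,\theta_k^{3/2}D,\quad \rho_k=\frac{Lr_k}{m},\quad \alpha_k=25\,\theta_k\rho_k,\quad \chi_k=\min\Big\{r_k,\sqrt{\varepsilon/\rho_k}\Big\}.$$

These definitions give

$$\theta_k\le\tfrac1{100},\qquad (\rho_kr_k)^2=\theta_k(\alpha_kD)^2,\qquad \rho_kr_k^2\le\alpha_kD^2, \tag{4}$$

and, for $k\ge1$,

$$(1-\theta_k)\alpha_{k-1}\le\alpha_k\le\alpha_{k-1},\qquad \rho_{k-1}r_{k-1}^2\le2\rho_kr_k^2. \tag{5}$$

Set $G_0(z)=F(z)+\alpha_0z$, $\kappa_0=\alpha_0=\rho_0/4$ and $c_0=0$. For $k\ge1$ set $\kappa_k=\rho_k$ and

$$\begin{aligned}G_k(z)&=F(z)+\alpha_kz+\rho_k(z-z_{k-1}), & f_k&=F(z_{k-1})-(0,s_{k-1})+\alpha_kz_{k-1},\\ p_k&=z_{k-1}-f_k/\rho_k, & c_k&=\Pi p_k.\end{aligned} \tag{6}$$

For each $k\ge0$, let $(z_k,s_k)$ be any $(\kappa_k,\chi_k)$-solution of $\mathrm{CP}(G_k)$. The map $G_k$ is $\kappa_k$-strongly monotone, and we denote its exact solution by $(z_k^*,s_k^*)$. The point $c_k$ is the prediction of $z_k^*$.

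**Proposition 2.1.** *Suppose that $D\ge d$. Then, for all $k,K\ge0$:*

1. *$\|z_k\|\le4D$, $\|c_k\|\le5D$, $\langle y_k,s_k\rangle\le\varepsilon$, and*
$$\|F(z_k)-(0,s_k)\|\le\frac{31000\,LD^2}{m(k+250)^{5/2}};$$
2. *the numbers $b_k=1+\|z_k^*-c_k\|/r_k$ satisfy $\sum_{k=0}^Kb_k\le41+19K$.*

*Proof.* Define

$$v_k=F(z_k)-(0,s_k)+\alpha_kz_k,\qquad a_k=\frac{\|v_k\|}{\alpha_kD},\qquad g_k=\langle y_k,s_k\rangle.$$

By construction $g_k\le\min\{\varepsilon,\rho_kr_k^2\}$ and $a_0\le1$.

First we show that $a_k\le1$ implies $\|z_k\|\le4D$. Let $(z^*,s^*)$ solve $\mathrm{CP}(F)$ with $\|z^*\|=d$. By (2), $\langle v_k-\alpha_kz_k,z_k-z^*\rangle\ge-g_k$. In view of (4), $t=\|z_k-z^*\|/D$ satisfies $t^2\le2t+1$. Thus $t\le3$, which proves the claim.

Now let $k\ge1$ and assume $a_{k-1}\le1$. Since $f_k=v_{k-1}-(\alpha_{k-1}-\alpha_k)z_{k-1}$, it follows from (5) that

$$\frac{\|f_k\|^2}{(\alpha_kD)^2}\le\Big(\frac{a_{k-1}+4\theta_k}{1-\theta_k}\Big)^2\le a_{k-1}^2+11\theta_k. \tag{7}$$

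In particular, $\|c_k\|\le\|p_k\|\le5D$. Put

$$\Delta=z_k-z_{k-1},\qquad e=G_k(z_k)-(0,s_k),\qquad h=\rho_k(z_k-p_k).$$

Then $v_k-f_k=e-h$ and $\rho_k\Delta=h-f_k$. Expanding the squares, we obtain

$$\|v_k\|^2+2\rho_k\langle v_k-f_k,\Delta\rangle=\|f_k\|^2+\|e\|^2-\|h\|^2.$$

Lemma 1.1, applied to $F+\alpha_kI$, gives $\langle v_k-f_k,\Delta\rangle\ge\alpha_k\|\Delta\|^2-g_k-g_{k-1}$. Moreover,

$$2\rho_k\alpha_k\|\Delta\|^2=50\theta_k\|h-f_k\|^2\ge25\theta_k\|f_k\|^2-\tfrac12\|h\|^2,$$

and $\|e\|^2+2\rho_k(g_k+g_{k-1})\le7(\rho_kr_k)^2$ by (5). Combining these relations, dividing by $(\alpha_kD)^2$, and using (4) and (7), we get

$$a_k^2+\frac{\theta_k}2\,\frac{\|z_k-p_k\|^2}{r_k^2}\le(1-25\theta_k)a_{k-1}^2+18\theta_k. \tag{8}$$

Hence $a_k\le1$ for all $k$. Therefore $\|F(z_k)-(0,s_k)\|\le5\alpha_kD$, which completes the proof of item 1.

To prove item 2, multiply (8) by $2/\theta_k$ and sum by parts:

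$$\sum_{k=1}^K\frac{\|z_k-p_k\|^2}{r_k^2}\le\frac45\sum_{k=1}^K(k+250)(a_{k-1}^2-a_k^2)+36K\le200+37K.$$

Since $z_k^*\in C$, inequality (3) gives

$$\|z_k^*-c_k\|\le\|z_k^*-p_k\|\le2r_k+\|z_k-p_k\|.$$

By the Cauchy–Schwarz inequality, $\sum_{k=1}^Kb_k\le3K+\sqrt{K(200+37K)}\le19K$.

Finally, (2) gives $\langle z_0^*,z_0^*-z^*\rangle\le0$. So $\|z_0^*\|\le D=40r_0$ and $b_0\le41$. □

## 3 Linear subproblems with a fixed inverse

In this section $B\succeq\rho>0$ is an $n\times n$ matrix, $q\in\mathbb R^n$, and $u,w\in\mathbb R^M$ are positive weights with $uw=\tau\mathbf 1$ for a scalar $\tau$. We look for an interior pair with small gap in the affine set

$$\mathcal A=\{(z,s)\in\mathbb R^n\times\mathbb R^M\mid Bz-(0,s)=q\}.$$

No interior point of $\mathcal A$ is assumed known. We do assume that the inverse of

$$W=B+\operatorname{diag}(0,w/u) \tag{9}$$

is available. This matrix is nonsingular and does not depend on $q$.

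From now on $\sigma=10^{-4}$. We use the scaled and shifted variables

$$Y=y/u-\sigma\mathbf 1,\qquad S=s/w-\sigma\mathbf 1.$$

For each $b\in\mathbb R^M$, exactly one point of $\mathcal A$ satisfies $Y+S=b$. It is given by

$$z=W^{-1}\big(q+(0,w(b+2\sigma\mathbf 1))\big),\qquad s=w(b+2\sigma\mathbf 1)-(w/u)y. \tag{10}$$

When one coordinate of $b$ changes, this point can be updated in $\mathcal O(n)$ operations.

Define

$$z^\circ=(0,\sigma u),\qquad q^\circ=q-Bz^\circ+(0,\sigma w),\qquad \Theta=\frac{\|q^\circ\|^2}{4\rho\tau},\qquad T=\frac4{\sigma^2}+\frac2\sigma\log\big(4(M+\Theta)\big).$$

On $\mathcal A$ we have $B(z-z^\circ)-(0,s-\sigma w)=q^\circ$, and so

$$\tau\langle Y,S\rangle=\langle y-\sigma u,s-\sigma w\rangle=\langle B(z-z^\circ)-q^\circ,z-z^\circ\rangle. \tag{11}$$

Thus $\langle Y,S\rangle$ is a convex function on $\mathcal A$, bounded below by $-\Theta$.

The next procedure is easiest to describe with a time variable.

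**Procedure 1**

**0)** At time $0$, set $\xi=\bar\xi=0\in\mathbb R^M$, and set $M$ clocks to zero.

**1)** At each time $t\in[0,T]$, the current point is the point of $\mathcal A$ with $Y+S=\cosh\bar\xi$. Let $\varphi=Y-\frac12\exp\bar\xi$. The vector $\xi$ moves with velocity $\varphi$, and clock $i$ advances with velocity $\cosh\bar\xi_i+|\varphi_i|$.

**2)** When clock $i$ reaches $1/2$, *refresh* coordinate $i$: set $\bar\xi_i=\xi_i$ and reset this clock to zero. Otherwise $\bar\xi_i$ stays constant.

**3)** Output the mean of the current point over $[0,T]$.

All velocities are constant between refreshes. Hence the procedure can be simulated exactly, with $\mathcal O(n^2)$ initial operations and $\mathcal O(n)$ operations per refresh. Simultaneous refreshes are processed one at a time.

**Lemma 3.1.** *Procedure 1 terminates with an interior pair $(z,s)\in\mathcal A$. If $X=\langle w,y\rangle+\langle u,s\rangle$, then*

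$$ys\ge\frac\tau4\mathbf 1,\qquad \langle y,s\rangle\le\frac{M\tau}4+\sigma X,$$

*and the number of operations is $\mathcal O\big(n^2+nT(M+X/\tau)\big)$.*

*Proof.* At every time, $Y=\frac12\exp\bar\xi+\varphi$ and $S=\frac12\exp(-\bar\xi)-\varphi$. Consequently

$$\langle\varphi,\sinh\bar\xi\rangle=\frac M4-\|\varphi\|^2-\langle Y,S\rangle. \tag{12}$$

Let $t\le T$ be a time reached after finitely many refreshes. For each $i$, split $[0,t]$ at the refreshes of coordinate $i$. At the beginning of each piece $\xi_i=\bar\xi_i$, and clock $i$ advances by at most $1/2$ on the piece. By Lemma A.1, the increase of $\cosh\xi_i$ on the piece is at most the integral of $\varphi_i\sinh\bar\xi_i+\varphi_i^2/2$. Summing over pieces and coordinates and using (12), we obtain

$$\sum_{i=1}^M(\cosh\xi_i(t)-1)+\int_0^t\Big(\frac12\|\varphi\|^2+\langle Y,S\rangle\Big)\le\frac{Mt}4. \tag{13}$$

Since $\langle Y,S\rangle\ge-\Theta$, it follows that $\cosh\xi_i(t)\le1+T(M/4+\Theta)$. Therefore $\bar\xi$, $\varphi$ and the velocities of the clocks are bounded. So refreshes cannot accumulate, and the procedure terminates. The same bound, together with $\log T\le\sqrt T\le\sigma T/2$, gives

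$$\|\xi(T)\|_\infty\le\log T+\log\big(4(M+\Theta)\big)\le\sigma T.$$

Denote the mean over $[0,T]$ by $\operatorname{av}$, and let $(z,s)$ now be the output. It belongs to $\mathcal A$. Since $\operatorname{av}\varphi=\xi(T)/T$, the last inequality shows that

$$y/u\ge\tfrac12\operatorname{av}\exp\bar\xi,\qquad s/w\ge\tfrac12\operatorname{av}\exp(-\bar\xi).$$

Thus $y,s>0$, and $ys\ge(\tau/4)\mathbf 1$ by the Cauchy–Schwarz inequality.

Next use (13) with $t=T$, the convexity of (11), and the inequality $\langle y-\sigma u,s-\sigma w\rangle\ge\langle y,s\rangle-\sigma X$. We conclude that

$$\langle y,s\rangle+\frac\tau2\operatorname{av}\|\varphi\|^2\le\frac{M\tau}4+\sigma X. \tag{14}$$

This proves the bound on the gap.

It remains to count the refreshes. Their number is at most $2T\operatorname{av}\big(\sum_i\cosh\bar\xi_i+\|\varphi\|_1\big)$. We have

$$\operatorname{av}\sum_i\cosh\bar\xi_i=\operatorname{av}\sum_i(Y_i+S_i)\le\frac X\tau,$$

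and, by (14),

$$\operatorname{av}\|\varphi\|_1\le\frac M2+\frac12\operatorname{av}\|\varphi\|^2\le M+\frac X\tau.$$

Hence there are at most $2T(M+2X/\tau)$ refreshes. □

## 4 Hybrid Proximal Extragradient steps with a frozen Jacobian

Lemma 3.1 is useful only if $X$ is of order $M\tau$. We now show that this holds on average along a run of the HPE method, provided that the weights come from the ergodic mean of the preceding run.

In this section $G$ is continuous and $\kappa$-strongly monotone on $C$, with $\kappa>0$, and $(z^*,s^*)$ solves $\mathrm{CP}(G)$. We write $G(z)=Az+R(z)$ with $A\succeq0$. We fix $c\in C$, $r>0$ and $\ell\ge\kappa$, and assume that

$$\|z^*-c\|\le r,\qquad R\text{ is }\ell\text{-Lipschitz on }\{z\in C\mid\|z-c\|\le50r\}. \tag{15}$$

The map $R$ need not be monotone.

**Definition 4.1.** *For $\alpha>0$, an interior pair $(\bar z,\bar s)$ is an $\alpha$-reference if*

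1. *$\bar y\bar s\ge(\alpha r^2/M)\mathbf 1$;*
2. *$\|\bar z-c\|\le6r$ and $\|G(\bar z)-(0,\bar s)\|\le(4\alpha+12\ell)r$;*
3. *every pair $(z,s)$, with residual $v$, satisfies*
$$\langle y,\bar s\rangle+\langle\bar y,s\rangle\le\langle y,s\rangle+\langle v,z-\bar z\rangle+\alpha\big(5r^2+\tfrac12\|z-c\|^2\big).$$

Taking $(z,s)=(\bar z,\bar s)$ in item 3 shows that an $\alpha$-reference satisfies

$$\langle\bar y,\bar s\rangle\le23\alpha r^2. \tag{16}$$

For large $\alpha$, a reference is given by a formula.

**Lemma 4.2.** *Let*

$$\bar z=c+\big(0,r\mathbf 1/\sqrt M\big),\qquad \alpha=\max\{\kappa,\|G(\bar z)\|/r\},\qquad \bar s=(\alpha r^2/M)\mathbf 1/\bar y.$$

*Then $(\bar z,\bar s)$ is an $\alpha$-reference.*

*Proof.* Since $\bar y\ge r\mathbf 1/\sqrt M$, we have $\|\bar s\|\le\alpha r$. So the residual of $(\bar z,\bar s)$ has norm at most $2\alpha r$, and items 1 and 2 hold. By (2),

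$$\langle y,\bar s\rangle+\langle\bar y,s\rangle\le\langle y,s\rangle+\langle v,z-\bar z\rangle+\alpha r^2+2\alpha r(\|z-c\|+r).$$

Item 3 follows because $2r\|z-c\|\le2r^2+\frac12\|z-c\|^2$. □

The next procedure divides $\alpha$ by four.

**Procedure 2** (input: $\alpha>0$ and an interior pair $(\bar z,\bar s)$)

**0)** Set
$$\alpha'=\frac\alpha4,\quad H=\Big\lceil\frac{2\ell}{\alpha'}\Big\rceil,\quad \rho=H\alpha',\quad B=A+\rho I,\quad \tau=\frac{\alpha r^2}M,\quad u=\bar y,\quad w=\frac{\tau\mathbf 1}{\bar y}.$$
Invert the matrix $W$ in (9), and set $\zeta_0=c$.

**1)** For $k=1,\dots,H$, let $(z_k,s_k)$ be the output of Procedure 1 with $q=\rho\zeta_{k-1}-R(\Pi\zeta_{k-1})$, and set
$$v_k=G(z_k)-(0,s_k),\qquad \zeta_k=\zeta_{k-1}-v_k/\rho.$$

**2)** Output $\alpha'$ and $(\bar z',\bar s')=\frac1H\sum_{k=1}^H(z_k,s_k)$.

By Lemma 3.1, this procedure is well defined and evaluates $G$ only on $C$, even if (15) fails.

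**Proposition 4.3.** *Suppose that (15) holds and that $(\bar z,\bar s)$ is an $\alpha$-reference. Then:*

1. *$\|\zeta_k-c\|\le4r$ and $\|z_k-c\|\le6r$ for all $k$;*
2. *$(\bar z',\bar s')$ is an $\alpha'$-reference, and $\|\bar z'-z^*\|^2\le5\alpha'r^2/(2\kappa)$;*
3. *Procedure 2 uses one inversion, $2H$ evaluations of $G$ and $\mathcal O(Hn^2T_{\max})$ operations, where $T_{\max}$ is the largest value of $T$ in its calls of Procedure 1.*

*Proof.* Observe that $\rho\ge2\ell$, $\alpha'\le\rho$ and $H\alpha=4\rho$. Define

$$g_k=\langle y_k,s_k\rangle,\qquad X_k=\langle y_k,\bar s\rangle+\langle\bar y,s_k\rangle.$$

Since $u=\bar y$ and $w\le\bar s$, the number $X$ of Lemma 3.1 at step $k$ is at most $X_k$. Hence

$$g_k\le\alpha'r^2+\sigma X_k. \tag{17}$$

The equation $Bz_k-(0,s_k)=\rho\zeta_{k-1}-R(\Pi\zeta_{k-1})$ gives

$$\zeta_k-z_k=\frac{R(\Pi\zeta_{k-1})-R(z_k)}\rho. \tag{18}$$

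We prove by induction on $j=0,\dots,H$ that $\|z_k-c\|\le50r$ for $1\le k\le j$ and that

$$\|\zeta_j-z^*\|^2+\sum_{k=1}^j\Big(\frac34\|z_k-\zeta_{k-1}\|^2+\frac{2\kappa}\rho\|z_k-z^*\|^2\Big)\le5r^2. \tag{19}$$

This is clear for $j=0$. Let $j\ge1$ and assume it for all smaller indices. Then $\zeta_{k-1}$ and $\Pi\zeta_{k-1}$ lie within $(1+\sqrt5)r\le4r$ of $c$ for $k\le j$.

First we locate $z_j$. The vector $f=B(z_j-\bar z)-(0,s_j-\bar s)$ can be written as

$$f=\rho(\zeta_{j-1}-\bar z)+\big[R(\bar z)-R(\Pi\zeta_{j-1})\big]-\big[G(\bar z)-(0,\bar s)\big].$$

Therefore $\|f\|\le(10\rho+10\ell+4\alpha+12\ell)r\le37\rho r$. On the other hand, by (16) and (17),

$$\langle f,z_j-\bar z\rangle\ge\rho\|z_j-\bar z\|^2+X_j-g_j-\langle\bar y,\bar s\rangle\ge\rho\|z_j-\bar z\|^2-93\rho r^2.$$

So $t=\|z_j-\bar z\|/r$ satisfies $t^2\le37t+93$. Hence $t\le40$ and $\|z_j-c\|\le50r$.

Now (15) and (18) give $\|\zeta_k-z_k\|\le\frac12\|z_k-\zeta_{k-1}\|$ for $k\le j$. For any $z$,

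$$\frac2\rho\langle v_k,z_k-z\rangle=\|\zeta_{k-1}-z\|^2-\|\zeta_k-z\|^2+\|\zeta_k-z_k\|^2-\|\zeta_{k-1}-z_k\|^2.$$

Summing these identities, we obtain

$$\frac2\rho\sum_{k=1}^j\langle v_k,z_k-z\rangle\le\|c-z\|^2-\|\zeta_j-z\|^2-\frac34\sum_{k=1}^j\|z_k-\zeta_{k-1}\|^2. \tag{20}$$

Next we bound the sum of the $X_k$. Apply item 3 of Definition 4.1 to each $(z_k,s_k)$, and then (20) with $z=\bar z$. Since $j\alpha\le4\rho$,

$$\sum_{k=1}^jX_k\le\sum_{k=1}^jg_k+18\rho r^2+4\rho(5+1250)r^2.$$

By (17), $\sum_{k\le j}g_k\le\rho r^2+\sigma\sum_{k\le j}X_k$. As $\sigma=10^{-4}$, these two inequalities imply

$$\sum_{k=1}^jX_k\le5040\rho r^2,\qquad \sum_{k=1}^jg_k\le2\rho r^2. \tag{21}$$

By (2), $\langle v_k,z_k-z^*\rangle\ge\kappa\|z_k-z^*\|^2-g_k$. Using this and (21) in (20) with $z=z^*$, we get (19). The induction is complete.

Item 1 follows from (19), because $1+\sqrt5+\sqrt{20/3}<6$.

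To prove item 2, observe that the distance bound follows from (19) with $j=H$ and convexity. Lemma 3.1 and the Cauchy–Schwarz inequality give $\bar y'\bar s'\ge(\tau/4)\mathbf 1=(\alpha'r^2/M)\mathbf 1$. Also $\|\bar z'-c\|\le6r$, and the residual

$$G(\bar z')-(0,\bar s')=\alpha'(\zeta_0-\zeta_H)+\frac1H\sum_{k=1}^H\big(R(\bar z')-R(z_k)\big)$$

has norm at most $(4\alpha'+12\ell)r$. Finally, for any pair $(z,s)$ with residual $v$, (2) gives

$$\langle y,s_k\rangle+\langle y_k,s\rangle\le\langle y,s\rangle+\langle v,z-z_k\rangle+g_k+\langle v_k,z_k-z\rangle.$$

Average over $k$. By (20) and (21), the mean of the last two terms is at most $\alpha'\big(2r^2+\frac12\|z-c\|^2\big)$. Thus $(\bar z',\bar s')$ is an $\alpha'$-reference.

To prove item 3, note that (21) gives $\sum_{k\le H}X_k/\tau\le1260HM$, and add the costs in Lemma 3.1. □

## 5 Solving the proximal subproblems

In this section $G$ is $\kappa$-strongly monotone on $C$ with $\kappa>0$, its Jacobian is $L$-Lipschitz on $C$, and $(z^*,s^*)$ solves $\mathrm{CP}(G)$. We are given a prediction $\hat c\in C$ and a tolerance $\chi>0$. The only Jacobian we use is $A=DG(\hat c)$. Define

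$$\lambda(t)=\log\big(2+n+\|\hat c\|+\|G(\hat c)\|+\|A\|+L+t+\kappa+\kappa^{-1}+\chi^{-1}\big).$$

**Procedure 3** (input: a radius $\hat r\ge\chi$)

**0)** Set $\ell=\kappa+52L\hat r$, $c=\hat c$ and $r=\hat r$.

**1)** Form $\alpha$ and $(\bar z,\bar s)$ as in Lemma 4.2. Update them by Procedure 2 until $\alpha\le\kappa/10$.

**2)** If $13\ell r\le\kappa\chi$, output $(\bar z,\bar s)$. Otherwise set $c\leftarrow\bar z$, $r\leftarrow r/2$, and go to step **1)**.

**Lemma 5.1.** *Suppose that $\|z^*-\hat c\|\le\hat r$, and let $\lambda=\lambda(\hat r)$. Then Procedure 3 outputs a $(\kappa,\chi)$-solution of $\mathrm{CP}(G)$. It uses $\mathcal O(\lambda^2)$ inversions, $\mathcal O(\lambda^2(1+L\hat r/\kappa))$ evaluations of $G$, and $\mathcal O(\lambda^3n^2(1+L\hat r/\kappa))$ operations.*

*Proof.* Let $\mathcal B$ be the set of points of $C$ within $52\hat r$ of $\hat c$. On $\mathcal B$ the map $R(z)=G(z)-Az$ is $\ell$-Lipschitz.

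If $\|z^*-c\|\le r\le\hat r$, then every point of $C$ within $50r$ of $c$ lies in $\mathcal B$, so (15) holds. By Lemma 4.2 and Proposition 4.3, step **1)** then ends with an $\alpha$-reference such that $\|\bar z-z^*\|\le r/2$. Hence (15) holds throughout.

At termination, the residual has norm at most $(4\alpha+12\ell)r\le13\ell r\le\kappa\chi$. Since $r\le\chi/13$, inequality (16) gives a gap of at most $\kappa\chi^2$.

To estimate the cost, call a quantity *moderate* if it is at most $\exp(\mathcal O(\lambda))$. We always have $\kappa\chi/(26\ell)\le r\le\hat r$, so $r$ and $1/r$ are moderate. The norms of $z$, $G(z)$ and $R(z)$ are moderate on $\mathcal B$. Thus the initial value of $\alpha$ in step **1)** is moderate, and $\alpha\ge\kappa/40$ always. It follows that step **1)** is executed $\mathcal O(\lambda)$ times, each with $\mathcal O(\lambda)$ calls of Procedure 2. In each call,

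$$H\le1+80\ell/\kappa=\mathcal O(1+L\hat r/\kappa).$$

In these calls $\rho$, $1/\rho$ and $1/\tau$ are moderate. So are $\|u\|=\|\bar y\|$ and $\|w\|\le\|\bar s\|$, by item 2 of Definition 4.1. So is $\|q\|$, by item 1 of Proposition 4.3. Therefore $\Theta$ is moderate and $T_{\max}=\mathcal O(\lambda)$. The bounds now follow from item 3 of Proposition 4.3. □

The distance from $\hat c$ to $z^*$ need not be known.

**Proposition 5.2.** *Let $\bar r\ge\chi$, $b=1+\|z^*-\hat c\|/\bar r$ and $\lambda=\lambda(b\bar r)$. Without knowledge of $b$, a $(\kappa,\chi)$-solution of $\mathrm{CP}(G)$ can be computed with one Jacobian, $\mathcal O(\lambda^3)$ inversions, $\mathcal O(\lambda^3(1+bL\bar r/\kappa))$ evaluations of $G$, and $\mathcal O(\lambda^4n^2(1+bL\bar r/\kappa))$ operations.*

*Proof.* Run Procedure 3 with $\hat r=\bar r,2\bar r,4\bar r,\dots$ Abandon a run as soon as it exceeds one of the three bounds of Lemma 5.1. These bounds are computable from the input, with the Frobenius norm in place of $\|A\|$. Stop at the first output which satisfies Definition 1.2.

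By Lemma 5.1, every run with $\hat r\ge\|z^*-\hat c\|$ succeeds. So all radii used are at most $2b\bar r$. Since $b\le b\bar r/\chi$, there are $\mathcal O(\lambda)$ runs. □

## 6 The method and its complexity

We now combine the anchored method of Section 2 with Proposition 5.2.

**Algorithm 1** (input: $L,\delta,\varepsilon>0$, $m\ge1$ and $D\ge D_0:=\sqrt{m\delta/L}$)

**Initialization** Set $K=\lceil63\,(LD^2/(m\delta))^{2/5}\rceil$.

**Iterations** For $k=0,1,\dots,K$:

**1)** Form $G_k$, $\kappa_k$ and $c_k$ as in Section 2, and evaluate $DF(c_k)$.

**2)** Compute a $(\kappa_k,\chi_k)$-solution $(z_k,s_k)$ of $\mathrm{CP}(G_k)$ by Proposition 5.2, with $\hat c=c_k$ and $\bar r=r_k$.

**Output** $(z_K,s_K)$.

Three features of this algorithm should be noted.

i) Each iteration uses one Jacobian, and all its matrices $W$ differ from $DF(c_k)$ by diagonal matrices.

ii) $F$ and $DF$ are evaluated only on $C$.

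iii) By Proposition 2.1, if $D\ge d$, the pointwise residual after $k$ iterations is $\mathcal O(LD^2/(mk^{5/2}))$.

Define

$$\Lambda(t)=\log\big(2+n+m+t+L+L^{-1}+\delta+\delta^{-1}+\varepsilon^{-1}+\|F(0)\|+\|DF(0)\|\big).$$

**Proposition 6.1.** *If $D\ge\max\{d,D_0\}$, then the output of Algorithm 1 satisfies (1). With $\Lambda=\Lambda(D)$, the algorithm uses $K+1$ Jacobians, $\mathcal O(K\Lambda^3)$ inversions, $\mathcal O(mK\Lambda^3)$ evaluations of $F$, and $\mathcal O(mKn^2\Lambda^4)$ operations.*

*Proof.* The first claim follows from item 1 of Proposition 2.1, since $63^{5/2}>31000$.

Consider iteration $k$. By Proposition 2.1, $\|c_k\|\le5D$, the previous iterate has norm at most $4D$, and $b_kr_k\le(41+19K)D$. The numbers $K$, $1/D$, $\kappa_k$, $1/\kappa_k$ and $1/\chi_k$ are at most $\exp(\mathcal O(\Lambda))$. By a.2), so are $\|G_k(c_k)\|$ and $\|DG_k(c_k)\|$. Hence $\lambda=\mathcal O(\Lambda)$ in Proposition 5.2.

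Moreover, $Lr_k/\kappa_k\le4m$. So iteration $k$ uses $\mathcal O(\Lambda^3)$ inversions, $\mathcal O(mb_k\Lambda^3)$ evaluations and $\mathcal O(mb_kn^2\Lambda^4)$ operations. Sum over $k$ and use item 2 of Proposition 2.1. □

As in [17], the final result does not require knowledge of $d$.

**Theorem 6.2.** *Suppose that a.1), a.2) and a.3) hold. Let $\delta,\varepsilon>0$ and $m\ge1$, and define*

$$J=1+\Big(\frac{Ld^2}{m\delta}\Big)^{2/5},\qquad \Lambda=\Lambda(d).$$

*There is a deterministic method which, without knowledge of $d$, computes $x\in\mathbb R^N$ and $y,s>0$ with*

$$\|F(x,y)-(0,s)\|\le\delta,\qquad \langle y,s\rangle\le\varepsilon,$$

*using*

1. *$\mathcal O(J)$ evaluations of $DF$;*
2. *$\mathcal O(J\Lambda^3)$ inversions;*
3. *$\mathcal O(mJ\Lambda^3)$ evaluations of $F$;*
4. *$\mathcal O(mJn^2\Lambda^4)$ further operations.*

*Proof.* Run Algorithm 1 with $D=2^jD_0$ for $j=0,1,\dots$ Abandon a run as soon as it exceeds one of the bounds of Proposition 6.1, which are computable from $D$ and the input. Stop at the first output which satisfies (1).

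A run with $D\ge d$ succeeds. So every value of $D$ used is at most $\max\{D_0,2d\}$, and $\Lambda(D)=\mathcal O(\Lambda)$. In run $j$ we have $K=\lceil63\cdot2^{4j/5}\rceil$. These numbers grow geometrically and the last one is $\mathcal O(J)$. Hence their sum is $\mathcal O(J)$, and the four bounds follow. □

It remains to balance items 2 and 4. Below, $\widetilde{\mathcal O}$ hides a power of $\Lambda$.

**Corollary 6.3.** *Suppose that a.1), a.2) and a.3) hold, and let $\omega\in[2,3]$ be such that an inversion takes $\mathcal O(n^\omega)$ operations. Then a point satisfying (1) can be computed with*

$$\widetilde{\mathcal O}\left(n^\omega+n^{(3\omega+4)/5}\Big(\frac{Ld^2}\delta\Big)^{2/5}\right)$$

*operations, inversions included. The same bound covers the evaluations if $F$ can be evaluated in $\mathcal O(n^2)$ operations and $DF$ in $\mathcal O(n^\omega)$ operations.*

*Proof.* Take $m=n^{\omega-2}$ in Theorem 6.2. Each of the costs in question is $\widetilde{\mathcal O}(Jn^\omega)$, and $Jn^\omega=n^\omega+n^{\omega-2(\omega-2)/5}Q^{2/5}$. □

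Every $\omega$ larger than the exponent of matrix multiplication is admissible in this corollary [2]. We obtain the following bounds, up to logarithms.

| Inversion | One linear system per iteration, $\mathcal O(1+Q^{2/5})$ iterations | Corollary 6.3 |
|---|---|---|
| Gaussian elimination | $n^3(1+Q^{2/5})$ | $n^3+n^{2.6}Q^{2/5}$ |
| $\omega=2.372$, by [22] | $n^{2.372}(1+Q^{2/5})$ | $n^{2.372}+n^{2.224}Q^{2/5}$ |
| exponent $9/4$, announced in [15] | $n^{2.25+o(1)}(1+Q^{2/5})$ | $n^{2.25+o(1)}+n^{2.15+o(1)}Q^{2/5}$ |

## A An inequality for the hyperbolic cosine

The next estimate bounds the error which Procedure 1 makes by holding a coordinate fixed between two refreshes.

**Lemma A.1.** *Let $a\in\mathbb R$, and let $\psi$ be a piecewise constant function on an interval $I$ with $\int_I(\cosh a+|\psi|)\le1/2$. If $\Delta=\int_I\psi$, then*

$$\cosh(a+\Delta)-\cosh a\le\int_I\Big(\psi\sinh a+\frac12\psi^2\Big).$$

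*Proof.* The assumption gives $|\Delta|\le1/2$ and $|I|\cosh a\le1/2$. Also $\cosh(a+t)\le e^{|t|}\cosh a$ for all $t$. By Taylor's formula and the Cauchy–Schwarz inequality,

$$\cosh(a+\Delta)-\cosh a-\Delta\sinh a\le\frac{\sqrt e}2\,\Delta^2\cosh a\le\frac{\sqrt e}2\,|I|\cosh a\int_I\psi^2\le\frac{\sqrt e}4\int_I\psi^2.$$

Since $\sqrt e<2$, the result follows. □
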